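\documentclass[preprint,number,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\cl}{\mathrm{cl}}

\begin{document}
\begin{frontmatter}

\title{Prediction-Budget Distributed Model Predictive Control in Absolute Time:
A Short Proof of Nominal Recursive Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a shorter proof of the main theorem of Zhang, Liu, Xu, and Yang on
synchronous distributed model predictive control with announced update budgets. The
theorem assumes exact execution, an admissible initial prediction, edge constraints that
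are Lipschitz in the neighbor's state, and invariant terminal sets whose successors meet
the edge constraints with a prescribed margin. It concludes that every local problem
keeps a feasible fallback and that the pairwise constraints hold in closed loop. We
continue each prediction forever with the terminal controller and index it by absolute
time. The shift then leaves the trajectory unchanged, so no shifted candidate has to be
constructed and checked. Under the additional cost and comparison hypotheses of the
original paper, the same description yields its practical-decrease theorem without a
Lipschitz estimate for the shift, and one passage to the limit replaces three
convergence arguments. The proofs need only one of the two tightening layers. A
two-agent example shows that less than one layer does not suffice in general.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In parallel distributed model predictive control (DMPC), each agent plans against
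trajectories that its neighbors are revising at the same moment. Coupled constraints
survive if those revisions are suitably limited. Zhang, Liu, Xu, and Yang \cite{ZLXY}
limit them by a scalar budget, which is announced before the solve and capped by the
slack in the stored predictions. Their main guarantee is recursive feasibility with hard
pairwise safety under nominal execution \cite[Theorem~2]{ZLXY}. It rests on a pairwise
certificate \cite[Theorem~1]{ZLXY} and is followed by a local practical-decrease bound
\cite[Theorem~3]{ZLXY}.

Their proof follows the usual pattern of stabilizing MPC \cite{Mayne2000}: drop the first
input, append the terminal feedback, and check each constraint of the new candidate at
inherited and appended stages. Their cost analysis also needs a Lipschitz constant for
this operation. Both tasks come from cutting a trajectory off at the horizon and
renumbering it at every sample. We remove them by doing neither.

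The tools have clear precedents. Continuing a prediction with the terminal controller is
the idea behind quasi-infinite-horizon MPC \cite{Chen1998}. Maintaining a commitment that
is safe for all future time is the organizing principle of Bekris et al.\
\cite{Bekris2012} and of the gatekeeper framework \cite{Agrawal2024,R3R}, and we borrow it
from there. Comparison with a feasible warm start in place of an optimum is due to
Scokaert--Mayne--Rawlings \cite{Scokaert1999}. Our limit argument is a discrete relative
of the fluctuation lemma \cite{Hirsch1985}, and it proves a bound of the type familiar
from input-to-state stability \cite{Jiang2001}.

The paper makes three contributions.
\begin{enumerate}[label=(\roman*)]
\item Theorem~\ref{thm:main} obtains the certificate, recursive feasibility, and
closed-loop safety from one short induction. Its hypotheses,
Assumptions~\ref{ass:init}--\ref{ass:terminal}, are a subset of those in \cite{ZLXY}.
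\item Theorem~\ref{thm:value} recovers all conclusions of \cite[Theorem~3]{ZLXY} under the
same cost and comparison hypotheses. Its constants involve neither the dynamics nor the
terminal controller.
\item Both proofs allow any number $\lambda\geq1$ of tightening layers, where
\cite{ZLXY} uses $\lambda=2$. For each $0<\lambda<1$ we give an unsafe example.
\end{enumerate}

The protocol, the two theorems for $\lambda=2$, and the one-line cap and Lipschitz
inequalities belong to \cite{ZLXY}. The contribution here is the shorter route between
them. No cited result is used in the proofs.

\section{Setting and Margins}

\subsection{Dynamics and distances}

Agent $i\in\{1,\dots,N\}$ has neighbors $\calN_i$, with $\calN_i^+=\calN_i\cup\{i\}$, and
dynamics
\begin{equation}
x_i^+=f_i(x_i,u_i)
\label{eq:dyn}
\end{equation}
on a product of Euclidean spaces and copies of $\mathrm{SO}(3)$. It has a state set
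$\calX_i$, an input set $\calU_i$, a compact operating set $\calD_i$, a terminal set
$\calX_{f,i}$, and a terminal controller $\kappa_i$. Put $F_i(x)=f_i(x,\kappa_i(x))$. The
horizon is $H\geq1$. We write $x_i^\cl(t)$ and $u_i^\cl(t)$ for the plant state and the
applied input. A state or input without an agent index is the network vector.

The metric $d_i$ is the sum of the Euclidean and geodesic distances of the state
components. The pseudometric $d_i^c$ measures the components that enter the edge
constraints. In \cite{ZLXY} it is the maximum of the position distance and a multiple of
the attitude distance, but its form will not matter.

\subsection{Edge constraints}

Each directed edge $(i,j)$ with $j\in\calN_i$ carries finitely many constraints
$g_{ij}^q(x_i,x_j)\leq0$. Each has an offset $\epsilon_{ij}^q>0$ and a constant
$L_{ij}^q\geq0$. A statement about $g_{ij}^q$ is always meant for all $i$, $j$, and $q$.

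\section{The Prediction-Budget Protocol}

This section restates the protocol of \cite{ZLXY}, with its factor $2$ replaced by a
parameter $\lambda>0$.

\subsection{Committed predictions and budgets}

A \emph{prediction} of agent $i$ consists of inputs $u_i(0),\dots,u_i(H-1)$ and states
$x_i(0),\dots,x_i(H)$ that obey \eqref{eq:dyn}. At time $t$ the agent holds a committed
prediction $(\bar x_i(\cdot|t),\bar u_i(\cdot|t))$, also called its \emph{fallback}. From
the exchanged commitments the agents compute reserves, caps, and budgets:
\begin{align}
r_{ij,k}^q(t)&=-g_{ij}^q(\bar x_i(k|t),\bar x_j(k|t))-\epsilon_{ij}^q,
\qquad 1\leq k\leq H,\label{eq:reserve}\\
\rho_j^{\rm cap}(t)&=\min\Bigl\{\frac{r_{ij,k}^q(t)}{\lambda L_{ij}^q}:
j\in\calN_i,\ 1\leq k\leq H,\ L_{ij}^q>0\Bigr\},\label{eq:cap}\\
\rho_j(t)&=\max\bigl\{0,\min\{\rho_j^{\rm data}(t),\rho_j^{\rm cap}(t)\}\bigr\}.
\label{eq:budget}
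\end{align}
Here $\min\varnothing=+\infty$, and the request $\rho_j^{\rm data}(t)$ may be any real
number.

\subsection{Local problem}

Problem $\calP_i(t)$ ranges over predictions with $x_i(0)=x_i^\cl(t)$ that satisfy
\begin{align}
&x_i(k)\in\calX_i\cap\calD_i,\quad u_i(k)\in\calU_i\quad\text{at all stages},
\qquad x_i(H)\in\calX_{f,i},\label{eq:local}\\
&d_i^c(x_i(k),\bar x_i(k|t))\leq\rho_i(t),\qquad 0\leq k\leq H,\label{eq:trust}\\
&g_{ij}^q(x_i(k),\bar x_j(k|t))\leq-\lambda L_{ij}^q\rho_j(t)-\epsilon_{ij}^q,
\qquad 1\leq k\leq H.\label{eq:tight}
\end{align}
Its objective, with $u_i(-1)=u_i^\cl(t-1)$, is
\begin{equation}
J_i=\sum_{k=0}^{H-1}\ell_i\bigl(x_i(k),u_i(k),u_i(k-1),\bar x(k|t)\bigr)+V_{f,i}(x_i(H)).
\label{eq:cost}
\end{equation}
The stage cost has the form
$\ell_i(x,u,u^-,y)=\ell_i^{\rm own}(x,u,u^-)+\sum_{j\in\calN_i^+}\ell_{ij}(x,u,y_j)$.
This covers the tracking, slew, relative, and own-shift terms of \cite{ZLXY}.

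\subsection{Acceptance and shift}

Agent $i$ compares its fallback with those of its finitely many solver outputs that are
feasible for $\calP_i(t)$. It accepts a cheapest one,
$(\widehat x_i(\cdot|t),\widehat u_i(\cdot|t))$, of cost $\widehat J_i(t)$, and applies
$\widehat u_i(0|t)$. The size of its revision is measured by
\[
\mu_i(t)=\max_{0\leq k\leq H}d_i^c(\widehat x_i(k|t),\bar x_i(k|t)),\qquad
\chi_i(t)=\max_{0\leq k\leq H}d_i(\widehat x_i(k|t),\bar x_i(k|t)).
\]
Neighbors receive both trajectories, so they can recompute $\mu_i(t)$ and test
$\mu_i(t)\leq\rho_i(t)$. The commitment for time $t+1$ is the \emph{shift} of the accepted
prediction: its first stage is dropped and one step under $\kappa_i$ is appended.

\section{Main Results}

\subsection{Assumptions}

\begin{assumption}\label{ass:init}
For $x\in\calD_i$ and $y,y'\in\calD_j$,
\begin{equation}
|g_{ij}^q(x,y)-g_{ij}^q(x,y')|\leq L_{ij}^q\,d_j^c(y,y').
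\label{eq:lip}
\end{equation}
The commitments at time $0$ start at $x^\cl(0)$, satisfy \eqref{eq:local}, and have
nonnegative reserves.
\end{assumption}

\begin{assumption}\label{ass:exec}
Communication and execution are exact. In particular,
$x_i^\cl(t+1)=\widehat x_i(1|t)$.
\end{assumption}

\begin{assumption}\label{ass:terminal}
We have $\calX_{f,i}\subset\calX_i\cap\calD_i$. For $x_i\in\calX_{f,i}$ and
$x_j\in\calX_{f,j}$,
\[
\kappa_i(x_i)\in\calU_i,\qquad F_i(x_i)\in\calX_{f,i},\qquad
g_{ij}^q(F_i(x_i),F_j(x_j))\leq-\epsilon_{ij}^q.
\]
\end{assumption}

These are the hypotheses of \cite[Theorem~2]{ZLXY}, without its convexity, chart,
regularity, and terminal-decrease conditions.

\subsection{Plans in absolute time}
\label{sec:plans}

A \emph{plan} is a solution $(x(s),u(s))$ of the network dynamics that is defined for all
$s$ from some time on. Call it \emph{$t$-admissible} if
\begin{enumerate}[label=(\alph*)]
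\item $x_i(s)\in\calX_i\cap\calD_i$ and $u_i(s)\in\calU_i$ for all $i$ and $s\geq t$;
\item $g_{ij}^q(x_i(s),x_j(s))\leq-\epsilon_{ij}^q$ for $s>t$;
\item $x_i(s)\in\calX_{f,i}$ and $u_i(s)=\kappa_i(x_i(s))$ for all $i$ and $s\geq t+H$.
\end{enumerate}
Increasing $t$ only deletes conditions, so a $t$-admissible plan is $(t+1)$-admissible.

Take one prediction per agent satisfying \eqref{eq:local}. Place stage $k$ at time $t+k$,
and let the terminal controllers run from time $t+H$ on. By
Assumption~\ref{ass:terminal}, this \emph{continuation} satisfies (a) and (c), and it
satisfies (b) for $s>t+H$. Hence
\begin{equation}
\text{the continuation is $t$-admissible once (b) holds for $t<s\leq t+H$.}
\label{eq:window}
\end{equation}

Let $z^0=(x^0,u^0)$ continue the initial commitments, and let
$z^{t+1}=(x^{t+1},u^{t+1})$ continue the predictions accepted at time $t$. (The induction
below shows that these satisfy \eqref{eq:local}.) The shift is, by its definition, the
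part of $z^{t+1}$ between times $t+1$ and $t+1+H$. Thus, for $0\leq k\leq H$,
\begin{equation}
\bar x(k|t)=x^t(t+k),\qquad \widehat x(k|t)=x^{t+1}(t+k),
\label{eq:dict}
\end{equation}
and likewise for the inputs. Assumptions~\ref{ass:init} and~\ref{ass:exec} give
$x^\cl(t)=x^t(t)$.

\subsection{Pairwise certificate and recursive feasibility}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:init}--\ref{ass:terminal} hold and let $\lambda\geq1$. For all
budget requests, all solver outputs, and all $t\geq0$:
\begin{enumerate}[label=(\roman*)]
\item the fallback of every agent $i$ is feasible for $\calP_i(t)$;
\item for $1\leq k\leq H$,
\[
g_{ij}^q(\widehat x_i(k|t),\widehat x_j(k|t))
\leq-\epsilon_{ij}^q-L_{ij}^q\bigl(\lambda\rho_j(t)-\mu_j(t)\bigr)\leq-\epsilon_{ij}^q;
\]
\item $x_i^\cl(t)\in\calX_i\cap\calD_i$, $u_i^\cl(t)\in\calU_i$, and
$g_{ij}^q(x_i^\cl(t+1),x_j^\cl(t+1))\leq-\epsilon_{ij}^q$.
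\end{enumerate}
\end{theorem}

\begin{proof}
We show by induction that $z^t$ is $t$-admissible. For $t=0$ this follows from
Assumption~\ref{ass:init} and \eqref{eq:window}. Suppose it holds at $t$.

By (b) the reserves are nonnegative. Hence $0\leq\rho_j(t)\leq\rho_j^{\rm cap}(t)$ and
$\lambda L_{ij}^q\rho_j(t)\leq r_{ij,k}^q(t)$, trivially so if $L_{ij}^q=0$. This is
\eqref{eq:tight} for the fallback. The fallback also starts at the plant state, satisfies
\eqref{eq:local} by (a) and (c), and is at distance zero from itself. This proves (i).

Every accepted prediction is therefore feasible. For $t<s\leq t+H$, \eqref{eq:lip} and
\eqref{eq:tight} give
\begin{equation}
\begin{split}
g_{ij}^q(x_i^{t+1}(s),x_j^{t+1}(s))
&\leq g_{ij}^q(x_i^{t+1}(s),x_j^t(s))+L_{ij}^q\mu_j(t)\\
&\leq-\epsilon_{ij}^q-L_{ij}^q\bigl(\lambda\rho_j(t)-\mu_j(t)\bigr)\leq-\epsilon_{ij}^q,
\end{split}
\label{eq:cert}
\end{equation}
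since $\mu_j(t)\leq\rho_j(t)\leq\lambda\rho_j(t)$ by \eqref{eq:trust}. This is (ii). By
\eqref{eq:window}, $z^{t+1}$ is $t$-admissible, and hence $(t+1)$-admissible. The plant
follows $z^{t+1}$ from $t$ to $t+1$, which gives (iii).
\end{proof}

For $\lambda=2$, parts (i) and (iii) give \cite[Theorem~2]{ZLXY}, and part (ii) is the
certificate of \cite[Theorem~1]{ZLXY}. As in that theorem, the estimate \eqref{eq:cert}
itself uses only \eqref{eq:lip}, \eqref{eq:trust}, and \eqref{eq:tight}, so it applies to
any predictions in the operating sets that satisfy these constraints.

\subsection{Practical value decrease}

The next assumption collects the cost hypotheses of \cite[Theorem~3]{ZLXY}.

\begin{assumption}\label{ass:cost}
The cost functions do not depend on time or stage. Each $\ell_{ij}$ is continuously
differentiable on the compact set $\calD_i\times\calU_i\times\calD_j$, where the factor
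$\calU_i$ is omitted if $\ell_{ij}$ does not involve the input. At every $t$, with
$\xi_i=\widehat x_i(H|t)$,
\begin{equation}
\sum_i\Bigl[V_{f,i}(F_i(\xi_i))-V_{f,i}(\xi_i)
+\ell_i\bigl(\xi_i,\kappa_i(\xi_i),\widehat u_i(H-1|t),\bar x(H|t)\bigr)\Bigr]\leq0.
\label{eq:termdec}
\end{equation}
\end{assumption}

A continuously differentiable function is locally Lipschitz, and hence Lipschitz on a
compact set. So there are finite constants $M_{ij}\geq0$ such that, on the set above,
\begin{equation}
|\ell_{ij}(x,u,y)-\ell_{ij}(x,u,y')|\leq M_{ij}\,d_j(y,y').
\label{eq:costlip}
\end{equation}
Put
\[
V(t)=\sum_i\widehat J_i(t),\qquad
C_j=H\!\!\sum_{i:\,j\in\calN_i^+}\!\!M_{ij},\qquad
\delta(t)=\sum_jC_j\chi_j(t).
\]
Let $e(t)$ be the closed-loop error. It may include packet and slew deviations.

\begin{theorem}\label{thm:value}
Let Assumptions~\ref{ass:init}--\ref{ass:cost} hold and let $\lambda\geq1$. Suppose the
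stage-$0$ costs of the accepted predictions always sum to at least $\alpha(\|e(t)\|)$,
with $\alpha$ positive definite. Then
\begin{equation}
V(t+1)-V(t)\leq-\alpha(\|e(t)\|)+\delta(t).
\label{eq:decrease}
\end{equation}
Suppose also that the closed loop stays in a sublevel set of $V$ on which
$\underline\alpha(\|e\|)\leq V\leq\overline\alpha(\|e\|)$, and that
$\alpha,\underline\alpha,\overline\alpha$ are of class $\mathcal K_\infty$. Put
$\psi=\alpha\circ\overline\alpha^{-1}$. Then, for every $T\geq1$ and every finite
$d\geq\limsup_t\delta(t)$,
\begin{align}
\sum_{t=0}^{T-1}\alpha(\|e(t)\|)
&\leq V(0)-V(T)+\sum_{t=0}^{T-1}\delta(t)
\leq V(0)+\sum_{t=0}^{T-1}\delta(t),\label{eq:sum}\\
\limsup_{t\to\infty}\|e(t)\|
&\leq\underline\alpha^{-1}\bigl(\psi^{-1}(d)+d\bigr).\label{eq:ultimate}
\end{align}
\end{theorem}

\begin{proof}
Fix $t$. The prediction accepted at $t$ and the fallback at $t+1$ both lie on $z^{t+1}$.
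Along this plan, with $u^{t+1}(t-1):=u^\cl(t-1)$, write
\[
\Lambda_s(y)=\sum_i\ell_i\bigl(x_i^{t+1}(s),u_i^{t+1}(s),u_i^{t+1}(s-1),y\bigr),\qquad
\Phi_s=\sum_iV_{f,i}(x_i^{t+1}(s)).
\]
Then $V(t)=\sum_{s=t}^{t+H-1}\Lambda_s(x^t(s))+\Phi_{t+H}$, and
\begin{align*}
V(t+1)&\leq\sum_{s=t+1}^{t+H}\Lambda_s(x^{t+1}(s))+\Phi_{t+H+1}\\
&\leq\sum_{s=t+1}^{t+H}\Lambda_s(x^{t}(s))+\Phi_{t+H+1}+\delta(t)\\
&\leq V(t)-\Lambda_t(x^t(t))+\delta(t).
\end{align*}
The first step is the acceptance rule. The second applies \eqref{eq:costlip} to each of
the $H$ terms, using $d_j(x_j^{t+1}(s),x_j^t(s))\leq\chi_j(t)$ from \eqref{eq:dict}. The
third is \eqref{eq:termdec}, which reads
$\Lambda_{t+H}(x^t(t+H))+\Phi_{t+H+1}\leq\Phi_{t+H}$. Since
$\Lambda_t(x^t(t))\geq\alpha(\|e(t)\|)$, this proves \eqref{eq:decrease}. Summing and
using $V(T)\geq0$ gives \eqref{eq:sum}.

The sequence $V(t)$ is bounded. Let $v=\limsup_tV(t)$. Choose $t_n\to\infty$ with
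$V(t_n+1)\to v$, and pass to a subsequence on which $V(t_n)$ tends to some $w\leq v$.
Since $\alpha(\|e\|)\geq\psi(V)$, taking the limit in \eqref{eq:decrease} gives
\[
w\leq v\leq w-\psi(w)+d.
\]
Hence $\psi(w)\leq d$ and $v\leq w+d\leq\psi^{-1}(d)+d$. Now
$\underline\alpha(\|e\|)\leq V$ gives \eqref{eq:ultimate}.
\end{proof}

The other assertions of \cite[Theorem~3]{ZLXY} are special cases. Dividing \eqref{eq:sum}
by $T$ gives the time-average bound. If $\chi_j(t)\leq\bar\chi_j$ for all $j$ and $t$, for
instance because a full-state trust radius is imposed, take $d=\sum_jC_j\bar\chi_j$. If
every $\chi_j$ tends to zero, and in particular if every $\chi_j$ is summable, take $d=0$
to get $e(t)\to0$.

\section{Two-Agent Study}

The condition $\lambda\geq1$ in Theorem~\ref{thm:main} cannot be relaxed. Fix
$0<\lambda<1$ and $0<\epsilon<(1-\lambda)/(1+\lambda)$. Take two scalar agents with
$x_i^+=u_i$, $H=2$, $\calX_i=\calD_i=\calU_i=[-3,3]$, $\calX_{f,i}=[-\frac12,\frac12]$,
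$\kappa_i=0$, $\ell_i=x_i^2+u_i^2$, and $V_{f,i}=x_i^2$. Both directed edges carry
\[
g(x_1,x_2)=1-|x_1+x_2-2|-\epsilon,
\]
with offset $\epsilon$ and $L=1$ for the usual distance. Both agents start at $2$ and
commit to the states $(2,2,0)$. All reserves equal $1$, and
Assumptions~\ref{ass:init}--\ref{ass:terminal} hold under exact execution.

The cap is $1/\lambda$, so the request $\rho=1/(1+\lambda)$ is granted. At stage $1$,
\eqref{eq:trust} reads $|x_i(1)-2|\leq\rho$ and \eqref{eq:tight} reads
$|x_i(1)|\geq1+\lambda\rho=2-\rho$. At stage $2$, the choice $x_i(2)=0$ is feasible. Since
$J_i=4+2x_i(1)^2+2x_i(2)^2$, exact solvers return $x_i(1)=2-\rho$, and both agents accept
it. At the next plant state,
\[
g=2\rho-1-\epsilon=\frac{1-\lambda}{1+\lambda}-\epsilon>0.
\]

\section{Discussion}

\subsection{Relation to earlier arguments}

Table~\ref{tab:compare} lists the steps of \cite{ZLXY} that are no longer needed. The
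first two rows concern the main theorem. The work that replaces them is
Section~\ref{sec:plans}, where the terminal assumption is used once for all future times.

\begin{table}[ht]
\centering\small
\caption{Steps of the original proofs and their replacements.}
\label{tab:compare}
\begin{tabular}{p{0.50\linewidth}p{0.41\linewidth}}
\toprule
In \cite{ZLXY} & Here\\
\midrule
Build a shifted candidate; check its dynamics, states, and inputs by stage (Theorem~2)
& The fallback is a piece of a plan that is already admissible\\
Transfer the edge margins to the next sample, separately for inherited and appended
stages (Theorem~2)
& $t$-admissible implies $(t+1)$-admissible\\
Lipschitz bound for the shift (Lemma~3) and a shifted copy of the old packet (Theorem~3)
& Not needed: costs compare $x^t$ and $x^{t+1}$ only on $[t+1,t+H]$\\
Summability argument; hitting time and invariant interval; repetition on tails (Theorem~3)
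& One subsequential limit\\
\bottomrule
\end{tabular}
\end{table}

The third row also improves a constant. For the same stage Lipschitz constants, the $C_j$
of \cite{ZLXY} is ours multiplied by $\max\{1,L_{F,j}\}$, where $L_{F,j}$ is a Lipschitz
constant of $F_j$.

Limits on the deviation from a communicated trajectory predate \cite{ZLXY}. They appear as
compatibility constraints in \cite{Dunbar2006,Dai2017} and as consistency constraints in
\cite{Farina2012,Wiltz2022}, and the contracts of Geurts et al.\ \cite{Geurts2026} play a
similar role. The feasibility proofs in \cite{Wiltz2022,Geurts2026} also construct and
check a shifted candidate. The infinite-horizon arguments in \cite{Bekris2012,R3R} concern
asynchronous motion planners rather than this budget protocol. We know of no proof of the
theorems treated here other than the original one.

\subsection{Scope}

The infinite plans exist only in the analysis. For $\lambda=2$, the agents compute and
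transmit exactly what they do in \cite{ZLXY}. The second layer is not needed for recursive
feasibility, but it supplies the extra margin $L_{ij}^q\rho_j(t)$ in
Theorem~\ref{thm:main}(ii), which \cite{ZLXY} uses against execution error. Like the
original theorems, ours assume exact constraint checks, synchronous exchange, and nominal
execution. We do not treat delay or packet loss, and we do not verify the terminal
assumptions for the spacecraft model of \cite{ZLXY}.

\section{Conclusion}

In absolute time, the prediction-budget protocol revises a single infinite plan. Under
Assumptions~\ref{ass:init}--\ref{ass:terminal}, the cap makes keeping the plan feasible,
and one tightening layer makes every accepted revision safe. These two facts prove
recursive feasibility and pairwise safety. With the additional cost and comparison
hypotheses, a three-line cost estimate and one limit give the practical-decrease theorem.

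\begin{thebibliography}{99}\small

\bibitem{ZLXY} S. Zhang, T. Liu, L. Xu, T. Yang, Certificate-carrying distributed model
predictive control on product manifolds with $\mathrm{SO}(3)$, arXiv:2609.30655 (2026).

\bibitem{Mayne2000} D. Q. Mayne, J. B. Rawlings, C. V. Rao, P. O. M. Scokaert, Constrained
model predictive control: Stability and optimality, Automatica 36 (2000) 789--814.

\bibitem{Chen1998} H. Chen, F. Allg\"ower, A quasi-infinite horizon nonlinear model
predictive control scheme with guaranteed stability, Automatica 34 (1998) 1205--1217.

\bibitem{Bekris2012} K. E. Bekris, D. K. Grady, M. Moll, L. E. Kavraki, Safe distributed
motion coordination for second-order systems with different planning cycles, Int. J.
Robot. Res. 31 (2012) 129--150.

\bibitem{Agrawal2024} D. R. Agrawal, R. Chen, D. Panagou, gatekeeper: Online safety
verification and control for nonlinear systems in dynamic environments, IEEE Trans. Robot.
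40 (2024).

\bibitem{R3R} T. M. Vielmetti, D. R. Agrawal, D. Panagou, R3R: Decentralized multi-agent
collision avoidance with infinite-horizon safety, arXiv:2510.06436 (2025).

\bibitem{Scokaert1999} P. O. M. Scokaert, D. Q. Mayne, J. B. Rawlings, Suboptimal model
predictive control (feasibility implies stability), IEEE Trans. Autom. Control 44 (1999)
648--654.

\bibitem{Hirsch1985} W. M. Hirsch, H. Hanisch, J.-P. Gabriel, Differential equation models
of some parasitic infections: Methods for the study of asymptotic behavior, Comm. Pure
Appl. Math. 38 (1985) 733--753.

\bibitem{Jiang2001} Z.-P. Jiang, Y. Wang, Input-to-state stability for discrete-time
nonlinear systems, Automatica 37 (2001) 857--869.

\bibitem{Dunbar2006} W. B. Dunbar, R. M. Murray, Distributed receding horizon control for
multi-vehicle formation stabilization, Automatica 42 (2006) 549--558.

\bibitem{Dai2017} L. Dai, Q. Cao, Y. Xia, Y. Gao, Distributed MPC for formation of
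multi-agent systems with collision avoidance and obstacle avoidance, J. Franklin Inst. 354
(2017) 2068--2085.

\bibitem{Farina2012} M. Farina, R. Scattolini, Distributed predictive control: A
non-cooperative algorithm with neighbor-to-neighbor communication for linear systems,
Automatica 48 (2012) 1088--1096.

\bibitem{Wiltz2022} A. Wiltz, F. Chen, D. V. Dimarogonas, A consistency constraint-based
approach to coupled state constraints in distributed model predictive control,
arXiv:2208.11439 (2022).

\bibitem{Geurts2026} J. Geurts, D. Saccani, M. N. Zeilinger, A. Carron, Distributed model
predictive control with connectivity-based contracts, arXiv:2609.19912 (2026).

\end{thebibliography}
\end{document}
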